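# The Exact Price of Anarchy of Heterogeneous Altruism in Series-Parallel Congestion Games with Unrestricted Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a routing network differ in how much they care about the delay they impose on others. We study nonatomic congestion games on two-terminal series-parallel networks in which every agent may use every route. The population consists of finitely many types, each with an altruism level between selfishness and marginal-cost routing. For every such population, and every scaling-closed class of standard latency functions containing the constants, we determine the exact price of anarchy. It is given by a convex program, and the worst cases are parallel chains of Pigou networks. It follows that making agents more altruistic never raises the price of anarchy of this class of games, and that the reciprocal of the mean altruism level is an upper bound. For the class of all convex latencies, an entropy-like statistic of the population gives the price of anarchy within a factor of 4, whereas the mean can be off by an unbounded factor. Finally, among path sets shared by all agents, only those equivalent to the full route set of a series-parallel network ensure that a vanishing selfish minority causes vanishing inefficiency, uniformly over latency functions.

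## I. INTRODUCTION

Traffic is increasingly routed by a mixture of human drivers, navigation services and autonomous fleets. Some minimize their own travel time, while others are designed or paid to account for part of the congestion they cause. A planner would like to know what such a mixed population can be relied upon to achieve.

The standard measure is the *price of anarchy*, the worst ratio of equilibrium total latency to optimal total latency. For selfish traffic, Roughgarden [2] showed that this ratio is determined by two-link Pigou networks. Chen and Kempe [3] extended the analysis to agents who share one level of altruism. For agents with different levels they gave an upper bound on parallel links, which was not expected to be tight in general (see [4] and the discussion in [5]).

Hill and Brown [1] asked on which networks altruism is guaranteed to help. They singled out series-parallel games that are *symmetric* and *Braess-resistant*, meaning that all agents may use all routes. They left populations with several levels of partial altruism to future work. Their main theorem states that total latency in each such game falls as the altruistic fraction grows. That statement fails for individual games (Section V-C), and we do not use it. We show that their class nevertheless admits an exact worst-case theory, in which monotonicity does hold.

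Our results are the following. The first three concern symmetric, Braess-resistant series-parallel games with finitely many altruism levels in $[0,1]$.

1. Theorem 3.1 gives the exact price of anarchy for every population and every latency class in the sense of Section II-A. It also identifies the worst-case networks.

2. Corollary 3.2 shows that this price of anarchy is monotone in altruism, and extends the bound of Chen and Kempe from parallel links to series-parallel networks. Corollary 3.3 gives a linear program for posynomial latencies and a closed form for BPR latencies.

3. Theorem 3.4 evaluates the price of anarchy for convex latencies up to a factor of 4. By Corollary 3.5, the best population with small mean altruism $\bar\beta$ achieves $\Theta\big(1/(\bar\beta\log(1/\bar\beta))\big)$, while a uniform population achieves $1/\bar\beta$.

4. Theorem 5.1 is a converse. A shared path set admits the bound $1/\bar\beta$ for all populations and latencies only if it is equivalent to the full route set of a series-parallel network.

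*Organization:* Section II gives the model and related work. Section III states the results, and Section IV proves the main theorem. Section V shows what fails without the hypotheses, and Section VI concludes. Supporting proofs are in the Appendix.

## II. MODEL AND RELATED WORK

### A. Routing Problem

A unit mass of traffic travels from an origin $o$ to a destination $t$ in a directed network $(V,E)$. The set $\mathcal R$ of *routes* consists of all simple $o$–$t$ paths, viewed as edge sets. A network is *series-parallel* if it can be built from single edges by series and parallel composition.

Each edge has a *latency function* $\ell_e:[0,\infty)\to[0,\infty)$. We make the standard assumptions that $\ell_e$ is nondecreasing and continuously differentiable, and that $v\ell_e(v)$ is convex. A flow $x$ with edge loads $x_e$ has total latency
$$\mathcal L(x)=\sum_{e\in E}x_e\ell_e(x_e).$$

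A *latency class* $\mathcal C$ is a set of latency functions that contains all nonnegative constants, contains a nonconstant function, and is closed under $\ell(v)\mapsto a\ell(cv)$ for $a,c>0$. For an integer $d\ge1$, examples are:

- $\mathcal C_d$, the posynomials (polynomials with nonnegative coefficients) of degree at most $d$, as in [1];
- $\mathcal B_d$, the BPR functions $av^d+c$ with $a,c\ge0$;
- $\mathcal C_{\rm cvx}$, all convex latency functions.

### B. Heterogeneous Routing Game

A *population* $\nu$ has $k$ types, with altruism levels $0\le\beta_1<\dots<\beta_k\le1$ and masses $r_i>0$ summing to 1. We write
$$R_j=\sum_{i\le j}r_i,\qquad \bar\beta=\sum_i r_i\beta_i .$$
Its quantile function is $\beta(s)=\beta_j$ for $s\in(R_{j-1},R_j]$. The *selfish/altruist population* of [1] has mass $r^{\rm s}$ at level 0 and mass $r^{\rm a}$ at level 1.

Type $i$ has a path set $\mathcal P^i\subseteq\mathcal R$. A feasible flow distributes $r_i$ over $\mathcal P^i$ for each $i$, and $x_e^i$ denotes the load of type $i$ on edge $e$. Given $x$, put
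$$\lambda_e=\ell_e(x_e),\qquad \tau_e=x_e\ell_e'(x_e),\qquad c_e(b)=\lambda_e+b\tau_e .$$
An agent of level $b$ perceives the cost of path $p$ as $\sum_{e\in p}c_e(b)$. The same costs describe marginal-cost tolls paid by agents with toll sensitivity $b$. A feasible flow is a *Nash flow* if each type uses only paths of least perceived cost in its path set.

### C. Related Work

The closest work is that of Chen and Kempe [3], [4]. For a common level $\beta$, they bound the price of anarchy by $1/\beta$ on all networks. For heterogeneous levels on parallel links, they bound it by the harmonic mean of the homogeneous bounds, and hence by $1/\bar\beta$.

On series-parallel networks, Meir and Parkes [6] treat general biases and obtain a constant times the arithmetic mean of the homogeneous bounds. For $\mathcal C_{\rm cvx}$ this is infinite once a selfish type is present. Kleer and Schäfer [5] give bounds on these networks that are tight for every sensitivity distribution. They measure a different quantity, comparing a Nash flow under bounded cost deviations with the unperturbed Nash flow.

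When a fraction $r$ of traffic is routed centrally, Swamy [7] proved the bound $1+1/r$ on series-parallel networks. No bound depending only on $r$ holds on general networks [8]. Comparisons with the all-selfish equilibrium appear in [9]–[12]. In particular, Sekar et al. [11] prove an improvement on serially linearly independent networks with affine latencies, and report examples of harm when their conditions fail.

Several of our tools are familiar. Induction on the series-parallel decomposition follows Milchtaich [13], and the ordering of types by their Nash conditions appears in [5]. We also use majorization [14], linear programming duality in the spirit of [15], and the characterization of read-once functions [16], [17]. Paths that cross a minimal cut twice are used for lower bounds in [6]. The main new ingredient is Lemma 4.1.

## III. CONTRIBUTION: THE EXACT PRICE OF ANARCHY IN BRAESS-RESISTANT AND SYMMETRIC NETWORKS

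We begin with the two conditions of Hill and Brown.

**Definition 1** ([1])**.** A game is *symmetric* if all types have the same path set $\mathcal P$. It is *Braess-resistant* if $\mathcal P=\mathcal R$.

**Definition 2.** The *price of anarchy* $\operatorname{PoA}(\mathcal C,\nu)$ is the supremum of $\mathcal L(x)/\mathcal L(z)$. It is taken over all symmetric, Braess-resistant series-parallel games with latencies in $\mathcal C$ and population $\nu$, all Nash flows $x$, and all feasible flows $z$. We set $0/0=1$ and $c/0=\infty$ for $c>0$. When every agent has level $b$, we write $\operatorname{PoA}(\mathcal C,b)$.

The latency class enters the answer through one function. Let $\mathcal C^\circ=\{\ell\in\mathcal C:\ell'(1)=1\}$, which is nonempty by scaling. A *Pigou network* consists of two parallel links, one of them constant. Give these links latencies $\ell\in\mathcal C^\circ$ and $\ell(1)+b$, so that an agent of level $b$ is indifferent when all traffic uses $\ell$. Leaving only a fraction $y$ on $\ell$ lowers total latency by
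$$\Delta(\ell,y,b)=y\big(\ell(1)-\ell(y)\big)-b(1-y).$$
For $\alpha\ge0$ and $b\in[0,1]$, define
$$g(\alpha,b)=\sup_{\ell\in\mathcal C^\circ,\ y\in[0,1]}\big[\Delta(\ell,y,b)-\alpha\,\ell(1)\big].\tag{1}$$

The term $y(\ell(1)-\ell(y))$ is at most $\ell(1)$. By convexity of $v\ell(v)$, it is also at most $1-y$. Hence $g$ is finite, and combining the two bounds with weights $1-b$ and $b$ gives
$$g(1-b,b)\le0.\tag{2}$$
As a supremum of affine functions with nonpositive slopes, $g$ is convex, lower semicontinuous, and nonincreasing in each argument.

**Theorem 3.1.** *For every latency class $\mathcal C$ and population $\nu$,*
$$\operatorname{PoA}(\mathcal C,\nu)=\frac1{1-\omega^*},$$
*where $\omega^*\in[0,1]$ is the least $\omega$ for which some $\alpha_1,\dots,\alpha_k\ge0$ satisfy*
$$\sum_{i=1}^k r_i\alpha_i\le\omega,\tag{3}$$
$$\sum_{i\le j}r_i\,g(\alpha_i,\beta_j)\le\beta_j\sum_{i>j}r_i(\omega-\alpha_i),\qquad j=1,\dots,k.\tag{4}$$
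*The supremum in Definition 2 is unchanged if it is restricted to networks of $k$ parallel branches, each a series of Pigou networks and one constant edge.*

We call $\omega$ *feasible* if (3)–(4) have a solution. By (2), $\omega=1$ is feasible with all $\alpha_i=1$, and the least feasible value exists by compactness.

Here $\omega^*$ is the largest share of equilibrium travel time that can be wasted, and $\alpha_i$ is the share charged to type $i$. A bottleneck tolerated by types $1,\dots,j$ pushes the more altruistic types onto longer paths. Constraint (4) requires the extra travel time of those types to cover the waste not yet charged.

The first consequence is a worst-case form of the monotonicity sought in [1].

**Corollary 3.2.** *Let $\mathcal C$ be a latency class.*

*(a) If the quantile function of $\nu'$ is everywhere at least that of $\nu$, then $\operatorname{PoA}(\mathcal C,\nu')\le\operatorname{PoA}(\mathcal C,\nu)$.*

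*(b) Every population satisfies*
$$\frac1{\operatorname{PoA}(\mathcal C,\nu)}\ \ge\ \sum_i\frac{r_i}{\operatorname{PoA}(\mathcal C,\beta_i)}\ \ge\ \bar\beta .$$
*The first inequality is an equality for selfish/altruist populations.*

For polynomial latencies the program is explicit. Let
$$\kappa_n(b)=n\Big(\frac{1+bn}{1+n}\Big)^{1+1/n}-bn .$$

**Corollary 3.3.** *(a) For $\mathcal C_d$ we have $g(\alpha,b)=\max_{1\le n\le d}(\kappa_n(b)-\alpha)/n$, so $\omega^*$ is the value of a linear program. For a selfish/altruist population, $\omega^*=r^{\rm s}d(d+1)^{-1-1/d}$.*

*(b) For $\mathcal B_d$ and every population,*
$$\omega^*=\max_{1\le j\le k}\frac{R_j\,\kappa_d(\beta_j)}{1+d\beta_j(1-R_j)},$$
*and the price of anarchy is attained on a single Pigou network.*

For arbitrary convex latencies, one statistic of the population gives the answer up to a constant. Let $F(b)=\sum_{\beta_i\le b}r_i$, let $\hat F$ be the least concave majorant of $F$ on $[0,1]$, and let $f=\hat F'$. Define
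$$\eta(\nu)=\Big(\int_0^1\sqrt{f(b)}\,db\Big)^2 .$$
When no agent is selfish, $f$ is a probability density and $\ln\eta$ is its Rényi entropy of order $1/2$.

**Theorem 3.4.** *Every population satisfies*
$$\frac1{4\eta(\nu)}\le\operatorname{PoA}(\mathcal C_{\rm cvx},\nu)\le\frac4{\eta(\nu)} .$$

**Corollary 3.5.** *Fix a mean $\bar\beta\in(0,1/2]$. For $\mathcal C_{\rm cvx}$, the single-level population and the selfish/altruist population with this mean both have price of anarchy $1/\bar\beta$. Over all populations with this mean,*
$$\frac1{8\bar\beta\ln(1+1/\bar\beta)}\le\inf_\nu\operatorname{PoA}(\mathcal C_{\rm cvx},\nu)\le\frac8{\bar\beta\lfloor\log_2(1/\bar\beta)\rfloor}.$$

Thus the bound $1/\bar\beta$ can be loose by an unbounded factor, already on parallel links. Against arbitrary convex latencies, a designer with a small altruism budget gains by spreading it over many scales.

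## IV. PROOF OF THEOREM 3.1

The proof rests on four lemmas.

1. Lemma 4.1 places a constant bypass beside every edge, so that the bypasses along every route have the same total length and no agent gains by using them.
2. Lemma 4.2 bounds the waste on one edge relative to its bypass.
3. Lemma 4.3 shows that the program has monotone solutions.
4. Lemma 4.4 builds the worst-case networks.

Their proofs are in the Appendix. Given a flow $x$, let
$$\Lambda(b)=\min_{p\in\mathcal R}\sum_{e\in p}c_e(b).$$
This function is continuous, concave and nondecreasing on $[0,1]$.

**Lemma 4.1.** *In a series-parallel network there are numbers $\pi_e\in[0,c_e(1)]$ such that every route $p$ satisfies*
$$\sum_{e\in p}\pi_e=\Lambda(1),\tag{5}$$
$$\sum_{e\in p}\min\{c_e(b),\pi_e\}\ge\Lambda(b)\quad\text{for all }b\in[0,1].\tag{6}$$

One set of bypass lengths serves all altruism levels at once. It replaces the variational inequality used for homogeneous populations.

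**Lemma 4.2.** *Let $z_e\ge0$ and $\pi_e\le c_e(1)$, and put*
$$D_e=x_e\ell_e(x_e)-z_e\ell_e(z_e)-\pi_e(x_e-z_e).$$
*If $x_e=0$, then $D_e\le0$. If $x_e>0$, $\ell_e\in\mathcal C$, and $\pi_e=c_e(b_e)$ with $b_e\in[0,1]$, then*
$$D_e\le x_e\big[\alpha\lambda_e+\tau_e\,g(\alpha,b_e)\big]\quad\text{for every }\alpha\ge0.$$

**Lemma 4.3.** *(a) If $\omega$ is feasible, then (3)–(4) have a solution with $\alpha_1\ge\dots\ge\alpha_k$. Such a solution satisfies*
$$\sum_{i\le j}r_i\,g(\alpha_i,b)\le b\sum_{i>j}r_i(\omega-\alpha_i)\quad\text{for all }j\text{ and }b\in[\beta_j,1].\tag{7}$$

*(b) The value $\omega$ is feasible if and only if there is a nonincreasing step function $\alpha:(0,1]\to[0,\infty)$ with $\int_0^1\alpha\le\omega$ such that, for each $s\in(0,1]$, some $b\in[0,\beta(s)]$ satisfies*
$$\int_0^s g(\alpha(\xi),b)\,d\xi\le b\int_s^1(\omega-\alpha(\xi))\,d\xi.\tag{8}$$

Part (b) is used only for the consequences of the theorem.

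For the lower bound, fix a finite nonempty set $\mathcal F$ of pairs $\phi=(\ell_\phi,y_\phi)\in\mathcal C^\circ\times[0,1]$. A *design* consists of nonnegative numbers $u_1$, $w_1,\dots,w_k$, and $a_{ij\phi}$ for $i\le j$ and $\phi\in\mathcal F$. With $u_i=u_1+\sum_{j<i}\beta_jw_j$, they must satisfy
$$\sum_\phi a_{ij\phi}=w_j\quad\text{for all }i\le j,\tag{9}$$
$$\sum_{j\ge i}\sum_\phi a_{ij\phi}\,\ell_\phi(1)\le u_i\quad\text{for all }i.\tag{10}$$

**Lemma 4.4.** *Each design yields a game of the form described in Theorem 3.1, with a Nash flow $x$ and a feasible flow $z$ such that $\mathcal L(x)=\sum_ir_iu_i$ and*
$$\mathcal L(x)-\mathcal L(z)=\sum_ir_i\sum_{j\ge i}\sum_\phi a_{ij\phi}\,\Delta(\ell_\phi,y_\phi,\beta_j).$$

*Proof of Theorem 3.1.*

**Upper bound.** Let $\omega$ be feasible, and take $\alpha$ from Lemma 4.3(a). Let $x$ be a Nash flow and $z$ a feasible flow. We show that $\mathcal L(x)-\mathcal L(z)\le\omega\mathcal L(x)$.

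Define the average latency and average externality of type $i$ by
$$u_i=\frac1{r_i}\sum_ex_e^i\lambda_e,\qquad T_i=\frac1{r_i}\sum_ex_e^i\tau_e .$$
Then $\mathcal L(x)=\sum_ir_iu_i$. Since $x$ is a Nash flow,
$$u_i+bT_i\ge\Lambda(b)\ \text{ on }[0,1],\quad\text{with equality at }b=\beta_i.\tag{11}$$

*Step 1: charging the waste to types.* Take $\pi$ from Lemma 4.1. If type $i$ uses $p$, then $\sum_{e\in p}c_e(\beta_i)=\Lambda(\beta_i)$. So (6) forces $\pi_e\ge c_e(\beta_i)$ for every $e\in p$. For each used edge we can therefore write $\pi_e=c_e(b_e)$, where $b_e\in[\beta_i,1]$ for every type $i$ using $e$. If $\tau_e=0$, we take $b_e=1$.

Let $\mu_i$ be the measure that places mass $x_e^i\tau_e/r_i$ at $b_e$ for each used edge. It is supported in $[\beta_i,1]$ and has total mass $T_i$. By (5), $\sum_e\pi_e(x_e-z_e)=0$, so $\mathcal L(x)-\mathcal L(z)=\sum_eD_e$. On each used edge, apply Lemma 4.2 with $\alpha=\alpha_i$ and average over $i$ with weights $x_e^i/x_e$. This gives
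$$\mathcal L(x)-\mathcal L(z)\le\sum_ir_i\Big[\alpha_iu_i+\int g(\alpha_i,b)\,d\mu_i(b)\Big].\tag{12}$$
Averaging (6) over the paths of type $i$ gives
$$u_i+\int\min\{b,b'\}\,d\mu_i(b')\ge\Lambda(b)\quad\text{for all }b\in[0,1].\tag{13}$$

*Step 2: removing the network.* For $j<k$, let $\sigma_j$ be the slope of the chord of $\Lambda$ between $\beta_j$ and $\beta_{j+1}$. By (11), $T_j\ge\sigma_j\ge T_{j+1}$. Let $m_j$ be the measure with mass $T_j-\sigma_j$ at $\beta_j$ and mass $\sigma_j-T_{j+1}$ at $\beta_{j+1}$. Let $m_k$ have mass $T_k$ at $\beta_k$. The equalities in (11) give
$$u_{j+1}-u_j=\int b\,dm_j(b)\qquad(j<k).\tag{14}$$

The measure $M_i=\sum_{j\ge i}m_j$ is supported in $[\beta_i,1]$ and has total mass $T_i$. We claim that
$$\int\min\{b,b'\}\,d\mu_i(b')\ge\int\min\{b,b'\}\,dM_i(b')\quad\text{for all }b\in[0,1].\tag{15}$$
For $b\le\beta_i$, both sides equal $bT_i$. For $b\ge\beta_i$, consider $u_i$ plus the right side. By (14), it equals $u_n+\beta_nT_n=\Lambda(\beta_n)$ at each $b=\beta_n$ with $n\ge i$. It is affine between consecutive levels and constant after $\beta_k$. Since $\Lambda$ is concave and nondecreasing, this function is at most $\Lambda(b)$. Now (15) follows from (13).

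The function $g(\alpha_i,\cdot)$ is convex and nonincreasing. Interpolate it linearly between $0$, $1$ and the atoms of $\mu_i$ and $M_i$. The interpolant is a constant minus a nonnegative combination of functions $\min\{b,\cdot\}$. Since the two measures have equal mass, (15) implies
$$\int g(\alpha_i,b)\,d\mu_i(b)\le\sum_{j\ge i}\int g(\alpha_i,b)\,dm_j(b).\tag{16}$$

*Step 3: summing.* Insert (16) into (12), subtract $\omega\sum_ir_iu_i$, and expand $u_i$ using (14). We obtain
$$\begin{aligned}\mathcal L(x)-\mathcal L(z)-\omega\mathcal L(x)\le{}& u_1\sum_ir_i(\alpha_i-\omega)\\&+\sum_{j=1}^k\int\Big[\sum_{i\le j}r_i\,g(\alpha_i,b)-b\sum_{i>j}r_i(\omega-\alpha_i)\Big]dm_j(b).\end{aligned}$$
The first term is nonpositive by (3). The others are nonpositive by (7), because $m_j$ is supported in $[\beta_j,1]$. Hence $\operatorname{PoA}(\mathcal C,\nu)\le1/(1-\omega^*)$.

**Lower bound.** Suppose that $\omega\in[0,1]$ satisfies $\mathcal L(x)-\mathcal L(z)\le\omega\mathcal L(x)$ for every game produced by Lemma 4.4. It suffices to show that $\omega$ is feasible.

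Fix $\mathcal F$. Maximizing $\mathcal L(x)-\mathcal L(z)-\omega\mathcal L(x)$ over designs is a linear program with value 0. By duality there are multipliers $r_i\alpha_i\ge0$ for (10) such that
$$\sum_ir_i\Big[(\alpha_i-\omega)u_i+\sum_{j\ge i}\sum_\phi a_{ij\phi}\big(\Delta(\ell_\phi,y_\phi,\beta_j)-\alpha_i\ell_\phi(1)\big)\Big]\le0$$
for all nonnegative $u_1,w,a$ satisfying (9).

Taking $u_1=1$ and $w=0$ gives (3). Next take $u_1=0$, let $w$ be the $j$th unit vector, and concentrate each $a_{ij\cdot}$ on a maximizing $\phi$. This gives (4), with the supremum in (1) restricted to $\mathcal F$.

The vectors $\alpha\ge0$ satisfying these restricted constraints form a nonempty compact set, which shrinks as $\mathcal F$ grows. By the finite intersection property, one $\alpha$ works for every finite $\mathcal F$. It satisfies (3)–(4), so $\omega\ge\omega^*$. ∎

## V. GAMES THAT ARE NOT BRAESS-RESISTANT AND SYMMETRIC CAN LOSE THE GUARANTEE

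### A. Networks which are not Braess-Resistant

A symmetric game depends on its network only through the family of edge sets $\mathcal P$. The next theorem identifies the families on which mean altruism gives the guarantee of Corollary 3.2.

**Theorem 5.1.** *Let all agents share a nonempty path set $\mathcal P\subseteq\mathcal R$ in an arbitrary network. The following are equivalent.*

1. *The edges appearing in $\mathcal P$ can be arranged into a series-parallel network whose routes are exactly the members of $\mathcal P$.*
2. *For all populations and latency functions, every Nash flow $x$ and feasible flow $z$ satisfy $\bar\beta\,\mathcal L(x)\le\mathcal L(z)$.*
3. *For selfish/altruist populations, the supremum of $\mathcal L(x)/\mathcal L(z)$ over posynomial latencies of all degrees, Nash flows $x$ and feasible flows $z$ tends to 1 as $r^{\rm a}\uparrow1$.*

*If statement 1 fails, the supremum in statement 3 is at least $1+1/(2|E|)$ for every $r^{\rm a}\in(0,1)$.*

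Monotonicity can also fail without Braess-resistance, and by an infinite factor. Connect six two-link networks in series, the $n$th consisting of an edge $e_n$ and a zero-latency link. Describe a route by the edges $e_n$ it uses, and allow only
$$\{e_1,e_2,e_3\},\quad\{e_4,e_5,e_6\},\quad\{e_1,e_4\},\quad\{e_2,e_5\},\quad\{e_3,e_6\}.$$
Give $e_1,e_2,e_3$ the latency $\frac1{10}(6v-2)_+^{50}$, and give $e_4,e_5,e_6$ the latency $(6v-2)_+^2$. Splitting traffic equally over the last three paths has total latency 0.

If all agents have level $\beta=1/30$, every Nash flow also has total latency 0. This is the homogeneous bound of [3]. Indeed, with $\pi_e=c_e(\beta)$, the Nash condition gives $\mathcal L(x)-\mathcal L(z)\le\sum_eD_e$. By Lemma 4.2 and (2), this is at most $(1-\beta)\mathcal L(x)$.

Now raise half of the agents to level 1. Put them on the second path and the others on the first. Level $1/30$ perceives the two kinds of edges at costs $0.6$ and $1.2$, while level 1 perceives them at $15.1$ and $7$. This is a Nash flow, and its total latency is positive.

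### B. Networks which are not Symmetric

Take two parallel links with latencies $v^d$ and $1$. Confine the altruists to the first link, and let $r^{\rm s}>0$. Sending everyone along the first link is a Nash flow of total latency 1. Moving a selfish mass $\varepsilon$ to the second link costs $(1-\varepsilon)^{d+1}+\varepsilon$. The ratio is therefore unbounded over $d$, however small $r^{\rm s}$ is.

### C. Individual Games Need Not Improve

Corollary 3.2(a) concerns the worst case over a class of games, and it cannot be strengthened to each game. Connect the parallel pair $e_1,e_2$ in series with the parallel pair $e_3,e_4$, and add $e_5$ in parallel with the result. Allow all routes, and use the latencies
$$v,\qquad 42,\qquad v,\qquad v+16,\qquad v+16,$$
respectively. Route 52 units of traffic, which can be rescaled to one unit. Let $a\in[0,5]$ units be altruistic and use $(e_2,e_4)$, and let the remaining selfish traffic complete the edge loads to
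$$\Big(24-\tfrac{3a}5,\ \ a,\ \ 20+\tfrac a5,\ \ 4+\tfrac a5,\ \ 28-\tfrac{2a}5\Big).$$

The three routes avoiding $e_2$ have the minimum latency $44-2a/5$. The marginal costs of the five edges are
$$48-\tfrac{6a}5,\qquad 42,\qquad 40+\tfrac{2a}5,\qquad 24+\tfrac{2a}5,\qquad 72-\tfrac{4a}5,$$
so $(e_2,e_4)$ has minimum marginal cost. Hence this is a Nash flow. Its total latency is $2288-2.8a+0.6a^2$, which increases on $[7/3,5]$ and reaches $2289$. This contradicts [1, Theorem 3.1] as stated.

## VI. CONCLUSIONS

We determined the price of anarchy of symmetric, Braess-resistant series-parallel games for every finite mixture of altruism levels in $[0,1]$. It never increases when agents become more altruistic, and it depends on how altruism is distributed as well as on its mean. Among shared path sets, only those equivalent to the route sets of these networks admit the guarantee $1/\bar\beta$. Levels above 1, which describe agents who overreact to tolls, are not covered, because such agents may prefer the bypasses of Lemma 4.1. Games with several origins and destinations are also not covered.

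## APPENDIX

*Proof of Lemma 4.1.* For a series-parallel network $H$, let $\Lambda_H$ be its least perceived route cost. We prove a stronger claim by induction. For every $L\in[0,\Lambda_H(1)]$, there are $\pi_e\in[0,c_e(1)]$ such that every route $p$ of $H$ and every $b\in[0,1]$ satisfy
$$\sum_{e\in p}\pi_e=L,\qquad \sum_{e\in p}\min\{c_e(b),\pi_e\}\ge\min\{\Lambda_H(b),L\}.$$
The lemma is the case $L=\Lambda(1)$.

For a single edge, take $\pi_e=L$. If $H$ joins $H_1$ and $H_2$ in parallel, then $\Lambda_{H_n}\ge\Lambda_H$ for $n=1,2$. Applying the claim to both parts with the same $L$ proves it for $H$.

If $H$ joins them in series, then $\Lambda_H=\Lambda_{H_1}+\Lambda_{H_2}$. We split $L=L_1+L_2$ as follows. If $L\le\Lambda_H(0)$, choose $L_n\in[0,\Lambda_{H_n}(0)]$. Otherwise, choose $b^*\in[0,1]$ with $\Lambda_H(b^*)=L$ and set $L_n=\Lambda_{H_n}(b^*)$. In either case, monotonicity shows that for each $b$ the two differences $\Lambda_{H_n}(b)-L_n$ are both nonnegative or both nonpositive. Therefore
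$$\min\{\Lambda_{H_1}(b),L_1\}+\min\{\Lambda_{H_2}(b),L_2\}=\min\{\Lambda_H(b),L\}.$$
Apply the claim to $(H_1,L_1)$ and $(H_2,L_2)$, and add. ∎

*Proof of Lemma 4.2.* The function $v\mapsto v\ell_e(v)-\pi_ev$ is convex, with derivative $c_e(1)-\pi_e\ge0$ at $x_e$. So replacing $z_e$ by $\min\{z_e,x_e\}$ does not decrease $D_e$. This settles the case $x_e=0$. Otherwise we may write $z_e=yx_e$ with $y\in[0,1]$.

If $\tau_e=0$, that derivative is zero, and so $D_e\le0$. If $\tau_e>0$, the function $\hat\ell(v)=\ell_e(x_ev)/\tau_e$ belongs to $\mathcal C^\circ$, and
$$D_e=x_e\tau_e\,\Delta(\hat\ell,y,b_e)\le x_e\tau_e\big[\alpha\hat\ell(1)+g(\alpha,b_e)\big].$$
Since $\tau_e\hat\ell(1)=\lambda_e$, this is the claim. ∎

*Proof of Lemma 4.3.* (a) The solutions for a given $\omega$ form a compact set. Choose one that minimizes $\sum_ir_i\alpha_i^2$. If $\alpha_i<\alpha_{i+1}$, replace both by their $r$-weighted mean. The constraints remain valid:

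- Constraint (3) and the constraints (4) with $j<i$ are unchanged.
- Those with $j>i$ are preserved by convexity of $g$.
- For $j=i$, the left side does not increase and the right side does not decrease.

The sum of squares strictly decreases, which is a contradiction. So $\alpha$ is nonincreasing.

For a nonincreasing solution, (3) gives $\sum_{i>j}r_i(\omega-\alpha_i)\ge0$. The right side of (7) is then nondecreasing in $b$ and the left side is nonincreasing. Hence (4) implies (7).

(b) Given a solution from (a), set $\alpha(s)=\alpha_j$ on $(R_{j-1},R_j]$. Take $b=\beta_j$. Then (8) holds at $s=R_j$ by (4). It holds at $s=R_{j-1}$ by (7), or by (3) if $j=1$. Both sides are affine in $s$ between these points, so (8) holds there too.

Conversely, take a step function as in (b). Since $\int_s^1(\omega-\alpha)\ge0$, inequality (8) persists when $b$ increases. So it holds at $s=R_j$ and $b=\beta_j$. Let $\alpha_i$ be the mean of $\alpha$ on $(R_{i-1},R_i]$. Then (3) holds, and Jensen's inequality gives (4). ∎

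*Proof of Lemma 4.4.* Branch $i$ contains one Pigou network for each positive $a=a_{ij\phi}$. Its variable link has latency $a\ell_\phi(v/r_i)$, and its constant link has latency $a(\ell_\phi(1)+\beta_j)$. These networks are joined in series with a constant edge whose latency is the slack in (10). The $k$ branches are joined in parallel.

Let $x$ send type $i$ along the variable links of branch $i$. Each such link has $\lambda_e=a\ell_\phi(1)$ and $\tau_e=a$, and the whole path has latency $u_i$. By (9), the cheapest route through branch $i$ for an agent of level $b$ costs
$$u_i+\sum_{j\ge i}w_j\min\{b,\beta_j\}\ \ge\ u_1+\sum_{j=1}^kw_j\min\{b,\beta_j\}.$$
The right side does not depend on the branch. At $b=\beta_i$ equality holds, and the variable links attain this cost. Hence $x$ is a Nash flow.

Let $z$ keep mass $r_i$ in branch $i$, but leave only the fraction $y_\phi$ on each variable link. The corresponding Pigou network saves $r_i\,a\,\Delta(\ell_\phi,y_\phi,\beta_j)$. Summing gives the formula. ∎

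*Proof of Corollary 3.2.* (a) A step function that satisfies Lemma 4.3(b) for $\nu$ also satisfies it for $\nu'$.

(b) For the single level $b$, the value $\omega(b)$ of the program is the least $\alpha\ge0$ with $g(\alpha,b)\le0$. It is nonincreasing in $b$, and $\omega(b)\le1-b$ by (2). Take $\alpha_i=\omega(\beta_i)$ and $\omega=\sum_ir_i\alpha_i$. Each left side of (4) is then nonpositive, and each right side is nonnegative. This proves both inequalities.

For a selfish/altruist population, (4) with $j=1$ forces $\alpha_1\ge\omega(0)$. So $\omega^*\ge r^{\rm s}\omega(0)$, which matches the upper bound because $\omega(1)=0$. ∎

*Proof of Corollary 3.3.* For $\ell(v)=v^n/n$, the bracket in (1) is maximized at $y^n=(1+bn)/(1+n)$, with value $(\kappa_n(b)-\alpha)/n$. The bracket is affine in $\ell$, and adding a nonnegative constant to $\ell$ cannot increase it.

(a) Each member of $\mathcal C_d^\circ$ is a nonnegative constant plus a convex combination of the functions $v^n/n$, $1\le n\le d$. This gives the formula for $g$. Since $\kappa_n(0)=\max_{y\in[0,1]}y(1-y^n)$ increases with $n$, we have $\omega(0)=\kappa_d(0)$. Now apply Corollary 3.2(b).

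(b) Here $g(\alpha,b)=(\kappa_d(b)-\alpha)/d$, so (4) reads
$$R_j\kappa_d(\beta_j)\le\sum_{i\le j}r_i\alpha_i+d\beta_j\sum_{i>j}r_i(\omega-\alpha_i).$$
By (3), the right side is at most $\omega(1+d\beta_j(1-R_j))$. Equality holds for all $j$ when $\alpha_1=\omega/r_1$ and the other $\alpha_i$ vanish. This proves the formula.

To attain the $j$th term, take two links with latencies $(v/R_j)^d$ and $1+d\beta_j$. Put types $1,\dots,j$ on the first and the others on the second. This Nash flow costs $1+d\beta_j(1-R_j)$, and the optimum saves $R_j\kappa_d(\beta_j)$. ∎

*Proof of Theorem 3.4.* We first show that
$$g(\alpha,b)=\tfrac14(1-\alpha-b)_+^2\quad\text{for }\mathcal C_{\rm cvx}.\tag{17}$$
Let $\ell$ be convex with $\ell'(1)=1$, and put $h=\min\{\ell(1),1-y\}$. Then $\ell(1)-\ell(y)\le h$, so the bracket in (1) is at most $h(1-h-b-\alpha)$. For each $h\in(0,1)$, this value is approached by taking $y=1-h$ and smoothing the corner of $\ell(v)=(v-1+h)_+$. Taking the supremum over $h$ gives (17).

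If $\beta_k=0$, then $\eta=0$ and $\omega^*=1$, as required. Assume $\beta_k>0$. Then $\hat F$ is piecewise linear with knots $0=\gamma_0<\dots<\gamma_N=\beta_k$, at which it agrees with $F$. Each $\gamma_n$ with $n\ge1$ is one of the levels. We have $f=f_n$ on $(\gamma_{n-1},\gamma_n]$, where $f_1>\dots>f_N>0$, and $f=0$ beyond $\beta_k$. Put
$$S(b)=\int_b^1\sqrt f,\qquad A=S(0)=\sqrt\eta .$$

*Upper bound.* Define $\theta(0)=0$, and $\theta(v)=v+S(v)/\sqrt{f(v)}$ for $v\in(0,\beta_k]$. This function is constant on each piece, nondecreasing, and at most $\beta_k$. Let $\hat\beta(s)=\min\{b:\hat F(b)\ge s\}$, so that $\hat\beta(s)\le\beta(s)$. We verify Lemma 4.3(b) with
$$\alpha(s)=1-\theta(\hat\beta(s)),\qquad \omega=1-\eta/4,\qquad b=\hat\beta(s).$$
Since $S'=-\sqrt f$, we have
$$\int_b^{\beta_k}f\theta\ \ge\ b\big(1-\hat F(b)\big)+\tfrac12S(b)^2.\tag{18}$$
At $b=0$, this gives $\int_0^1\alpha\le1-\eta/2\le\omega$.

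For $s\le F(0)$, both sides of (8) vanish. Otherwise $s=\hat F(b)$, and we put $Q=1-s$. For $0<v\le b$, monotonicity of $f$ gives
$$\sqrt{f(v)}\,(\theta(v)-b)=S(v)-(b-v)\sqrt{f(v)}\le S(b).$$
By (17), the left side of (8) is therefore
$$\tfrac14\int_0^bf(v)\,(\theta(v)-b)_+^2\,dv\le\tfrac14\,bS(b)^2 .$$
By (18), the right side of (8) is at least $b\big[bQ+\tfrac12S(b)^2-\tfrac14Q\eta\big]$. It thus suffices to show that $Q\eta\le bQ+S(b)^2$.

This is clear if $Q=0$. Otherwise, two applications of the Cauchy–Schwarz inequality give
$$A\le\sqrt{b(1-Q)}+S(b)\le\sqrt{b+S(b)^2/Q}.$$
Hence $1-\omega^*\ge\eta/4$.

*Lower bound.* Take a solution of (3)–(4) at $\omega^*$, and write $\theta_i=1-\alpha_i$ and $\rho=1-\omega^*\ge0$. For $1\le n\le N$, let
$$w_n=\big(\sqrt{f_n}-\sqrt{f_{n+1}}\big)/A,\qquad f_{N+1}=0.$$
Summation by parts gives $\sum_n\gamma_nw_n=1$. Hence $u_i=1+\sum_{n:\gamma_n<\beta_i}\gamma_nw_n$ lies in $[1,2]$.

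Multiply the constraint (4) at level $\gamma_n$ by $w_n$, sum over $n$, and add (3). Using (17), we obtain
$$\rho\le\rho\sum_ir_iu_i\le\sum_ir_i\Big[\theta_iu_i-\tfrac14\sum_{n:\gamma_n\ge\beta_i}w_n(\theta_i-\gamma_n)_+^2\Big].\tag{19}$$
If $\beta_1=0$, then (4) with $j=1$ forces $\theta_1\le0$, so the first bracket is nonpositive.

Now let $\beta_i\in(\gamma_{n-1},\gamma_n]$. The weights in the $i$th bracket sum to $T=\sqrt{f_n}/A$, and their $\gamma$-weighted sum is $2-u_i$. Apply the inequality $\frac14v_+^2\ge hv-h^2$, valid for $h\ge0$, with $h=u_i/T$. The bracket is then at most
$$h(2-u_i)+h^2T=2h\le4A/\sqrt{f_n}.$$
The types in this interval have total mass $f_n(\gamma_n-\gamma_{n-1})$. So (19) gives
$$\rho\le4A\sum_n\sqrt{f_n}\,(\gamma_n-\gamma_{n-1})=4\eta.\qquad∎$$

*Proof of Corollary 3.5.* By (17), $\operatorname{PoA}(\mathcal C_{\rm cvx},b)=1/b$. Together with Corollary 3.2(b), this gives the first claim.

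For any population, $\int_0^1f\le1$ and $\int_0^1bf(b)\,db=\int_0^1(1-\hat F)\le\bar\beta$. The Cauchy–Schwarz inequality yields
$$\eta\le\int_0^1(b+\bar\beta)f(b)\,db\int_0^1\frac{db}{b+\bar\beta}\le2\bar\beta\ln(1+1/\bar\beta).$$

For the other direction, let $n=\lfloor\log_2(1/\bar\beta)\rfloor$. Place mass $\bar\beta2^{n-j}/n$ at level $2^{j-n}$ for $j=1,\dots,n$. These masses sum to less than 1, and we make the remainder selfish. The mean is $\bar\beta$.

The masses at positive levels decrease, and the gaps between consecutive levels do not. So $\hat F$ agrees with $F$ at every level. Each of the $n$ intervals contributes at least $\sqrt{\bar\beta/(2n)}$ to $\int\sqrt f$, and hence $\eta\ge n\bar\beta/2$. Both bounds now follow from Theorem 3.4. ∎

*Proof of Theorem 5.1.* Statement 1 implies statement 2 by Corollary 3.2(b), and statement 2 implies statement 3. It remains to prove the last assertion.

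A *cut* is an inclusion-minimal edge set meeting every member of $\mathcal P$. We use the following theorem [16], [17]. Let $\mathcal P$ be a finite nonempty family of nonempty sets, none containing another. Then $\bigvee_{p\in\mathcal P}\bigwedge_{e\in p}X_e$ has an AND/OR formula in which each variable occurs once if and only if every member of $\mathcal P$ meets every cut in exactly one element.

No simple $o$–$t$ path contains another, so the theorem applies. Reading AND as series and OR as parallel, such a formula is exactly a network as in statement 1. If statement 1 fails, there are therefore a path $q\in\mathcal P$, a cut $C$, and distinct edges $e,e'\in q\cap C$.

By minimality of $C$, there are $p,p'\in\mathcal P$ with $p\cap C=\{e\}$ and $p'\cap C=\{e'\}$. Choose such a $p$ minimizing $K=|p\setminus q|$. Then $1\le K\le|E|$. For a large integer $d$, assign the following latencies.

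| Edges | Latency |
|---|---|
| $e$ | $v^d$ |
| $(C\cap q)\setminus\{e\}$ | $\frac1d(v/r^{\rm s})^{d^3}$ |
| $C\setminus q$ | $d^2$ |
| $q\setminus C$ | $0$ |
| all others | $2$ |

Let $x$ send the selfish agents along $q$ and the altruists along $p$. The latency of $q$ is at most $1+|E|/d\le2$. Every other path has an edge outside $q$, and so has latency at least 2.

The marginal cost of $p$ is $1+d+2K$, which is least among paths meeting $C$ only in $e$. Every other path meets $C\setminus\{e\}$ and has marginal cost at least $d^2$. Hence $x$ is a Nash flow for large $d$, and $\mathcal L(x)\ge1+2Kr^{\rm a}$.

Obtain $z$ by moving a selfish mass $\varepsilon\in(0,r^{\rm s})$ from $q$ to $p'$. The load on $e$ falls to $1-\varepsilon$, and no load on $C$ rises. Thus
$$\mathcal L(z)\le(1-\varepsilon)^{d+1}+|E|/d+2Kr^{\rm a}+2|E|\varepsilon .$$
Letting $d\to\infty$ and then $\varepsilon\to0$ shows that the supremum is at least $1+1/(2Kr^{\rm a})\ge1+1/(2|E|)$. ∎
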